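\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[toc,page]{appendix}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\orb}{\operatorname{orb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\title{The Minimax Price of Universality for Compressing\\ Unlabeled Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study one-to-one compression of an unlabeled Erd\H{o}s--R\'enyi graph on $n$ vertices with unknown edge probability $p$. A code is compared, at a fixed overflow probability $\eps\in(0,1)$, with the best code that knows $p$. We show that the smallest possible worst-case loss over all $p\in[0,1]$ is
\[
\tfrac12\log n-\sqrt{2\log\alpha\,\log n}+\tfrac34\log\log n+O(1)
\]
bits, where $\alpha=2.9557\ldots$ is the growth rate of the number of unlabeled trees. If one code must serve a fixed nondegenerate closed interval of overflow probabilities, the loss rises to $\frac12\log n-\sqrt{\log\alpha\,\log n}+\frac18\log\log n+O(1)$. For labeled graphs the loss is at most one bit in both cases.
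\end{abstract}

\section{Introduction}
When the names of the vertices of a graph carry no information, it is enough to store its isomorphism class, called its \emph{structure}. Choi and Szpankowski \cite{CS} found the entropy of the structure of $G(n,p)$ for $p,1-p\gg(\ln n)/n$. In that range the graph is typically asymmetric, and dropping the labels saves about $\log n!$ bits. See \cite{KLPS} for other random structures and \cite{DA} for first-order universal coding of sparse labeled graphs.

A one-to-one code is an injective map into binary strings, with no prefix condition. Kontoyiannis and Verd\'u \cite{KV} analyzed such codes for a known source. Kosut and Sankar \cite{KS} introduced the Type Size (TS) code for an unknown memoryless source. They showed that a $d$-dimensional family costs $\frac{d-1}{2}\log m+O(1)$ extra bits at blocklength $m$; see also \cite{IK}. For Bernoulli sources, and hence for labeled Erd\H{o}s--R\'enyi graphs, one code is within one bit of the optimum for all $p$ and all $\eps$ \cite[Theorem 2]{KS}.

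Iri \cite{Iri} adapted the TS code to structures, with type classes given by the number of edges. With $m=\binom n2$, and for fixed $p$, he bounds its length at overflow probability $\eps$ by $mH(p)+\sigma(p)\sqrt m\,Q^{-1}(\eps)-\log n!+O(1)$. Here $H(p)$ and $\sigma^2(p)$ are the entropy and varentropy of one edge indicator. No converse is given. It is natural to hope that some refinement of the type classes would recover the bounded loss of the labeled problem for all $p$.

We show that no code does so, and we determine the minimax loss up to an additive constant. We also show that, unlike in the labeled problem, a code designed for one $\eps$ is better than any code designed for an interval of them, by $\Theta(\sqrt{\log n})$ bits. The worst $p$ depends on $n$, so the results are consistent with the fixed-$p$ bound of \cite{Iri}.

The loss arises as follows. At mean degree $e^{-L}$, with $L$ of order $\sqrt{\ln n}$, the graph is typically a forest of trees with at most about $K=(\ln n)/L$ vertices. There are $D\approx\alpha^KK^{-5/2}$ such trees, and the structure is the list of their multiplicities. The optimal length changes by one bit when $\ln p$ moves by $1/(KD)$. The number of edges, however, reveals $\ln p$ to within $(ne^{-L})^{-1/2}$. Thus $\sqrt{ne^{-L}}/(KD)$ distinguishable sources compete for codewords of the same length. Optimizing $L$ gives the first formula in the abstract. For the upper bound we must show that no other density is worse, which includes proving that the entropy of the structure keeps growing on both sides of the phase transition.

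We borrow several ideas. Merging optimal lists, and proving a converse with a mixture of sources of equal entropy, come from \cite{KS}. Representing component counts by independent Poisson variables is classical \cite{ABT}. Counting tree shapes by cutting at a critical size resembles the argument of \cite{SW} for fringe subtrees. Our first-moment bounds on automorphisms follow \cite{ER,LM}.

Section \ref{sec:pre} sets up the problem, and Section \ref{sec:opt} gives estimates for the optimal code with known $p$. The main theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:end} concludes, and the appendices prove the lemmas.

\section{Preliminaries}\label{sec:pre}
Let $G\sim G(n,p)$ and $q=1-p$. A structure $S$ with $j=j(S)$ edges has probability
\[
P_p(S)=\frac{n!}{|\Aut S|}\,p^jq^{m-j},
\]
and we put $i(S)=i_p(S)=-\ln P_p(S)$. A \emph{type class} is the set of structures with a given $j$. Its members need not be equiprobable. As in \cite{Iri}, a one-to-one code $\phi$ has $\eps$-coding rate
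\[
R_n(\eps,\phi,p)=\tfrac1m\min\{k:\ P_p(\text{length of }\phi(S)\ge k)\le\eps\}.
\]
Let $R_n^*(\eps,p)=\min_\phi R_n(\eps,\phi,p)$. Fix $E=[\eps_1,\eps_2]\subset(0,1)$, possibly a single point. The \emph{price of universality} is
\[
\Delta_n(E)=\min_\phi\ \max_{p\in[0,1],\ \eps\in E}\ m\big(R_n(\eps,\phi,p)-R_n^*(\eps,p)\big).
\]

We write $\log$ for $\log_2$, and use the notation
\[
\ell=\ln n,\quad x=\ell\ln\alpha,\quad \theta=\ln(p/q),\quad c=ne^\theta,\quad L=\ln(1/c),\quad z=\Phi^{-1}(1-\eps),
\]
where $\Phi$ is the standard normal distribution function. We use $p$, $\theta$, $c$ and $L$ interchangeably as the parameter. Note that $\partial_\theta i=mp-j$ and $\partial_\theta^2i=mpq$. Throughout, $n$ is large and $\eps\in E$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $E$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the stated range.

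Let $\orb(u)$ and $\orb(u,v)$ be the sizes of the orbits under $\Aut G$ of a vertex and of an ordered pair. For $e=\{u,v\}$, the stabilizer of $(u,v)$ is the same in $G+e$ and in $G-e$. Hence
\begin{equation}\label{eq:orb}
\frac{|\Aut(G+e)|}{|\Aut(G-e)|}=\frac{\orb_{G+e}(u,v)}{\orb_{G-e}(u,v)}\in[n^{-2},n^2].
\end{equation}

Besides the Berry--Esseen, Chernoff and Efron--Stein inequalities, we use the following results. A component is \emph{complex} if it has more than one cycle.
\begin{itemize}
\item[(F1)] There are $\asymp\alpha^kk^{-5/2}$ unlabeled trees on $k$ vertices \cite{Otter}. The mean of $\ln|\Aut T|$ over these trees is $O(k)$ \cite[Theorem 3]{OW}. So at least half of them have $\ln|\Aut T|\le C_1k$, for a constant $C_1$.
\item[(F2)] If $np<1$, a complex component exists with probability $O(n^{-1}(1-np)^{-3})$. Suppose instead that $np=O(1)$ and $np-1\gg n^{-1/3}$. Then with probability $1-o(1)$ there is exactly one complex component, and it has $(1+o(1))\rho n$ vertices. Here $\rho$ is the survival probability of the Poisson$(np)$ branching process \cite[Chapter 5]{JLR}.
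\item[(F3)] If $np=O(1)$, the order of the automorphism group of the 2-core of the union of the complex components is bounded in probability \cite[Theorem 1.5]{VZ}.
\end{itemize}

\section{Optimal Code}\label{sec:opt}
\subsection{Optimal Sets}
Order the structures by decreasing $P_p$. Break ties by increasing $j$, and then by a fixed total order. Let $A(p,\eps)$ be the shortest initial segment with probability at least $1-\eps$. Let $M$ be its size, and let $t$ be the value of $i$ at its last element. Then
\[
P_p(i<t)<1-\eps\le P_p(i\le t),\qquad mR_n^*(\eps,p)=\lceil\log(M+1)\rceil=:\kappa.
\]
We call $\kappa$ the \emph{level} of $(p,\eps)$, so $2^{\kappa-1}\le M<2^\kappa$. Inside a type class the order does not depend on $p\in(0,1)$. Therefore the intersections of the sets $A(p,\eps)$ with any fixed subset of a type class are \emph{nested}.

\begin{Lemma}\label{lem:gap}
If $c\ge1/n$ and $p\le1/2$, then $n^{-6}e^t\lesssim M\le e^t$. Hence $\kappa\ln2=t+O(\ell)$, and an event of probability $n^{-\omega(1)}$ contains at most $2^\kappa n^{-\omega(1)}$ members of $A(p,\eps)$.
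\end{Lemma}
\begin{proof}
See Appendix \ref{app:flip}.
\end{proof}

\subsection{Optimal Set Size Below the Phase Transition}
For an unlabeled connected graph $T$ with $|T|$ vertices and $e(T)$ edges, let $N_T$ be the number of components isomorphic to $T$, and put
\[
\lambda_T=\frac{(ne^{-c})^{|T|}e^{\theta e(T)}}{|\Aut T|}.
\]
For a tree on $k$ vertices this is $nc^{k-1}e^{-kc}/|\Aut T|$. Let $\mathcal T$ be the set of such $T$ with at least two vertices and at most one cycle. For $c<1$, let $\Pi$ be the law of independent Poisson$(\lambda_T)$ variables, $T\in\mathcal T$. From now on, $H$ and $\sigma^2$ denote the entropy and varentropy of $\Pi$ in nats. Primes on them denote derivatives in $\theta$. Define
\[
K=1+\ell/L,\qquad D=\alpha^KK^{-5/2}=\alpha\,e^{x/L}K^{-5/2}.
\]

\begin{Lemma}\label{lem:small}
Let $\sqrt x/4\le L\le\ell$.
\begin{itemize}
\item[(i)] $\sigma^2\asymp D$, $H'\asymp KD$, and $|\sigma'|\lesssim K\sqrt D$.
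\item[(ii)] $t=H+z\sigma+O(1+c\sigma)$.
\item[(iii)] If $L\ge\sqrt{x/2}$, then $c\sigma=O(1)$, $M\asymp e^t/\sigma$, and $|\{S:i(S)\le y\}|\lesssim e^y/\sigma$ for all $y$.
\item[(iv)] If $\sqrt{x/2}\le L\le2\sqrt x$ and $Z=(j-mp)/s$ with $s^2\asymp nc$, then for all $y$,
\[
P_p(i-Z^2\le y)\le\Phi\big((y-H)/\sigma\big)+O(1/\sigma).
\]
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{lem:mid}
If $e^{-\sqrt x/4}\le c\le1-\ell^{-1/2}$, then $H\ge\ell^{-O(1)}e^{4\sqrt x}$, $H'\gtrsim H/\ell$, and $t=H+O(\ell^3\sqrt H)$.
\end{Lemma}
Both lemmas are proved in Appendix \ref{app:poi}.

\subsection{Optimal Set Size at Higher Densities}
The next three lemmas are proved in Appendices \ref{app:dbl}, \ref{app:sym} and \ref{app:grow}, respectively.

\begin{Lemma}\label{lem:dbl}
If $e^{-\sqrt{x/2}}\le c\le\ell^{2/3}$, then $|\{S:i(S)\le t+1\}|\lesssim\ell^2M$.
\end{Lemma}

\begin{Lemma}\label{lem:sym}
Let $a(p)=\E\ln|\Aut G|$ and $\nu=ne^{-\ell^{0.6}/2}$. There is a constant $C_0$ such that the following hold.
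\begin{itemize}
\item[(i)] If $C_0\le c\le2\ell^2$, then w.o.p.\ at most $2n\exp(-\min\{c,\ell^{2/3}\}^{0.9})$ vertices have $\orb(u)>1$.
\item[(ii)] If $\ell^{2/3}/2\le c\le2\ell^2$, then $|da/d\theta|\lesssim\nu\ell^4$, and w.o.p.\ $\ln|\Aut G|=a(p)+O(\ell^5\sqrt\nu)$.
\item[(iii)] If $c\ge\ell^2$ and $p\le1/2$, then $G$ is asymmetric w.o.p.
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{lem:grow}
Let $\mathcal H=\E\,i_p(S)$ be the entropy of the structure. If $1-\ell^{-1/2}\le c\le\ell^{2/3}$ and $|c-1|\ge e^{-\ell^{0.6}}$, then $d\mathcal H/d\theta\gtrsim n$.
\end{Lemma}

\section{Main Result}\label{sec:main}
\begin{Theorem}\label{thm:main}
For fixed $\eps\in(0,1)$ and fixed $0<\eps_1<\eps_2<1$,
\begin{align*}
\Delta_n(\{\eps\})&=\tfrac12\log n-\sqrt{2\log\alpha\,\log n}+\tfrac34\log\log n+O(1),\\
\Delta_n([\eps_1,\eps_2])&=\tfrac12\log n-\sqrt{\log\alpha\,\log n}+\tfrac18\log\log n+O(1).
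\end{align*}
For every code, a loss at least this large occurs at some $p$ with $np=(1+o(1))e^{-\sqrt{2\ln\alpha\ln n}}$ in the first case, and with $np=(1+o(1))e^{-\sqrt{\ln\alpha\ln n}}$ in the second.
\end{Theorem}
The lower bounds hold for all one-to-one codes. In particular they hold for the TS code under any definition of the type classes.

\section{Proof of Theorem}\label{sec:proof}
Put $b=1$ if $E$ is a point, and $b=1/2$ otherwise. We must show that $\Delta_n(E)=\log\Gamma+O(1)$, where
\[
\Gamma=e^{\ell/2-\sqrt{2bx}}\,\ell^{(5b-2)/4}.
\]
For $L\asymp\sqrt\ell$ we have $K\asymp\sqrt\ell$, and so
\begin{equation}\label{eq:opt}
\frac{\sqrt{nc}}{KD^b}\asymp e^{\ell/2-L/2-bx/L}\,\ell^{(5b-2)/4}\le\Gamma,
\end{equation}
with equality in the last step at $L=\sqrt{2bx}$. In this range $K$ and $D$ change by bounded factors when $\theta$ moves by $O(1)$.

\subsection{Converse}
Let $\theta_0$ correspond to $L=\sqrt{2bx}$. Evaluate $K$, $D$, $\sigma_0=\sigma$ and $s^2=mpq\asymp nc$ at $\theta_0$. Put $I=[\theta_0,\theta_0+\delta]$ with $\delta=\beta/(KD^b)$, for a small constant $\beta>0$. Let $z_0$ correspond to the midpoint of $E$, and let $t_0=H(\theta_0)+z_0\sigma_0$.

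By Lemma \ref{lem:small}(i), $H$ varies over $I$ by $O(\beta D^{1-b})$, and $\sigma$ varies by $O(1)$. So for each $\theta\in I$ there is $\eps(\theta)\in E$ whose quantile $z(\theta)$ satisfies
\begin{equation}\label{eq:t0}
H(\theta)+z(\theta)\sigma(\theta)=t_0+O(1).
\end{equation}
Indeed, for $b=1$ take $z(\theta)=z_0$. For $b=1/2$ take $z(\theta)=(t_0-H(\theta))/\sigma(\theta)=z_0+O(\beta)+o(1)$.

By Lemma \ref{lem:small}(ii) and (iii), all these pairs have $M\asymp e^{t_0}/\sigma_0$. Suppose a code loses at most $\Delta$ bits at each of them. Then the structures with short codewords form a set $U$ with
\begin{equation}\label{eq:U}
|U|\lesssim2^\Delta e^{t_0}/\sigma_0,\qquad P_\theta(U)\ge1-\eps(\theta)\quad(\theta\in I).
\end{equation}

Let $\bar P=\delta^{-1}\int_IP_\theta\,d\theta$. Fix $\theta\in I$ and put $Z=(j-mp)/s$. Since $\partial_\theta^2i\ge s^2/2$ on $I$, Taylor's formula gives
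\[
\bar P(S)\le\frac{P_\theta(S)}{\delta s}\int_{-\infty}^\infty e^{uZ-u^2/4}\,du\le\frac{e^{Z^2+2}}{\delta s}\,P_\theta(S).
\]
Let $W=\{S:\bar P(S)\ge e^{B-t_0}/(\delta s)\}$, where $B$ is a constant. On $W$ we have $i-Z^2\le t_0-B+2$. If $B$ is large enough, Lemma \ref{lem:small}(iv) and \eqref{eq:t0} give $P_\theta(W)\le1-\eps(\theta)-1/\sigma_0$.

Hence $P_\theta(U\setminus W)\ge1/\sigma_0$ for every $\theta\in I$. Averaging over $I$,
\[
\frac1{\sigma_0}\le\bar P(U\setminus W)\le|U|\,\frac{e^{B-t_0}}{\delta s}.
\]
With \eqref{eq:U} and \eqref{eq:opt}, this gives $2^\Delta\gtrsim\delta s\asymp\Gamma$. Since $\delta=o(1)$, the last assertion of the theorem follows as well.

\subsection{Achievability}
Say that a range of $p$ has \emph{cost} at most $\gamma$ if the following holds. For each $\kappa$ there is a set $U_\kappa$ of at most $\gamma2^\kappa$ structures, with $P_p(U_\kappa)\ge1-\eps$ for every pair $(p,\eps)$ of level $\kappa$ with $p$ in the range. Costs are subadditive.

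If $[0,1]$ has cost $\gamma$, list $U_1,U_2,\ldots$ and then the remaining structures, and assign binary strings in order of length. The set $U_\kappa$ lies in the first $2\gamma2^\kappa$ places, so this code loses at most $\log\gamma+O(1)$ bits. By complementation, it suffices to show that $[0,1/2]$ has cost $O(\Gamma)$.

We first bound the cost of short intervals. We then count, in each range, how many of them can meet a given level.

\paragraph{Wide cells.}
Consider an interval $[\theta_-,\theta_+]$ inside $\sqrt{x/2}\le L\le\ell$ on which $\sqrt{nc}$ varies by at most $1$. We claim that it has cost $O(1)$.

Its length is $O(1/\sqrt{nc})$, and $\partial_\theta^2i\le nc$. So on this interval $i_\theta\ge\min(i_{\theta_-},i_{\theta_+})-O(1)$. At level $\kappa$ we have $e^t\asymp2^\kappa\sigma$, by Lemma \ref{lem:small}(iii). Hence all the sets $A(p,\eps)$ of this level lie in $\{i_{\theta_-}\le y\}\cup\{i_{\theta_+}\le y\}$, for one $y$ with $e^y\asymp2^\kappa\sigma$. By the same lemma, this union has size $O(2^\kappa)$.

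\paragraph{Narrow cells.}
Consider an interval inside $e^{-\sqrt{x/2}}\le c\le\ell^{2/3}$ on which $\sqrt{nc}$ varies by at most $\ell^{-2}$. We claim that it has cost $O(\ell^2)$.

Among its pairs of level $\kappa$, choose $(p_0,\eps_0)$ whose threshold $t_0$ is within $1/2$ of the supremum. Let $J=\{j:|j-mp_0|\le\ell\sqrt{nc}\}$. For $j(S)\in J$, the value $i_\theta(S)$ varies by $O(1/\ell)$ over the cell. So all members of the sets $A(p,\eps)$ with $j\in J$ lie in $\{i_{p_0}\le t_0+1\}$. This set has size $O(\ell^22^\kappa)$, by Lemma \ref{lem:dbl}.

For every $p$ in the cell, $j\in J$ w.o.p. By Lemma \ref{lem:gap} and nestedness, each type class outside $J$ contributes at most $2^\kappa n^{-\omega(1)}$ structures to the union. This proves the claim.

\paragraph{Width of a level.}
On $\sqrt x/4\le L\le4\sqrt x$, put $\Psi=H+z_1\sigma-\ln\sigma$, where $z_1$ corresponds to $\eps_1$. Lemma \ref{lem:small}(i) gives $\Psi'\asymp KD$, and $KD$ increases with $\theta$.

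Suppose that on some set of parameters $|\Psi(\theta)-\kappa\ln2|\lesssim\delta(\theta)KD$. Here $\delta=o(1)$, and $\delta$ changes by a bounded factor on unit intervals. Then this set has diameter $O(\delta)$, with $\delta$ evaluated at any of its points. Indeed, for two of its points $\theta<\theta'$,
\[
\min(1,\theta'-\theta)\,(KD)(\theta')\lesssim\Psi(\theta')-\Psi(\theta)\lesssim\big(\delta(\theta)+\delta(\theta')\big)(KD)(\theta').
\]

\paragraph{Range 1: $c\le1/n$.}
By Markov's inequality, $j\le1/\eps_1$ with probability at least $1-\eps_1$. There are $O(1)$ such structures, so the cost is $O(1)$.

\paragraph{Range 2: $4\sqrt x\le L\le\ell$.}
This range is covered by $O(e^{\ell/2-2\sqrt x})=o(\Gamma)$ wide cells.

\paragraph{Range 3: $\sqrt{x/2}\le L\le4\sqrt x$.}
By Lemma \ref{lem:small}(ii) and (iii), $\kappa\ln2=\Psi+O(D^{1-b})$. So a level has width $O(1/(KD^b))$. By \eqref{eq:opt}, it meets $O(\Gamma)$ wide cells.

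\paragraph{Range 4: $\sqrt x/4\le L\le\sqrt{x/2}$.}
We use narrow cells, together with Lemmas \ref{lem:gap} and \ref{lem:small}(ii).

If $b=1$, then $\kappa\ln2=\Psi+O(\ell+c\sigma)$. Since $L\le x/(2L)$, a level has width at most $\ell^{O(1)}e^{-L-x/(2L)}$. The cost is at most
\[
\ell^{O(1)}\max_Le^{\ell/2-3L/2-x/(2L)}\le\ell^{O(1)}e^{\ell/2-\sqrt{3x}}=o(\Gamma).
\]
If $b=1/2$, then $\kappa\ln2=\Psi+O(\sigma)$. The cost is at most
\[
\ell^{O(1)}\max_Le^{\ell/2-L/2-x/(2L)}\le\ell^{O(1)}e^{\ell/2-1.06\sqrt x}=o(\Gamma).
\]

\paragraph{Range 5: $e^{-\sqrt x/4}\le c\le1-\ell^{-1/2}$.}
By Lemmas \ref{lem:gap} and \ref{lem:mid}, $\ln H$ is within $\ell^{O(1)}e^{-2\sqrt x}$ of $\ln(\kappa\ln2)$, and $(\ln H)'\gtrsim1/\ell$. So a level meets at most $\ell^{O(1)}e^{\ell/2-2\sqrt x}$ narrow cells, and the cost is $o(\Gamma)$.

\paragraph{Range 6: $1-\ell^{-1/2}\le c\le\ell^{2/3}$.}
The window $|c-1|\le e^{-\ell^{0.6}}$ is covered by $\ell^{O(1)}e^{\ell/2-\ell^{0.6}}$ narrow cells, so it has cost $o(\Gamma)$.

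By \eqref{eq:orb} and the Efron--Stein inequality, $\operatorname{Var}i\lesssim\ell^2mp\lesssim n\ell^3$. Thus $\kappa\ln2=\mathcal H+O(\ell^{3/2}\sqrt n)$. By Lemma \ref{lem:grow}, a level has width $O(\ell^{3/2}/\sqrt n)$ on each side of the window. These two parts therefore have cost $\ell^{O(1)}$.

\paragraph{Range 7: $\ell^{2/3}\le c\le\ell^2$.}
Put $w=\sqrt n\,e^{-\ell^{0.6}/5}$ and $F(j)=\ln\binom mj-\ln n!+a(j/m)$.

We have $|j-mp|\le\ell\sqrt{nc}$ w.o.p. For such $j$, the binomial probability of $j$ is $e^{-O(\ell^2)}$, and Lemma \ref{lem:sym}(ii) gives $|a(j/m)-a(p)|\le w$. By the same lemma, $i(S)=F(j)+O(w)$ w.o.p. Also, at most $e^{t-\ell^2}$ structures have $i\le t-\ell^2$.

So, by Lemma \ref{lem:gap}, all but $2^\kappa n^{-\omega(1)}$ members of $A(p,\eps)$ have $|j-mp|\le\ell\sqrt{nc}$ and $F(j)=\kappa\ln2+O(w)$. On the interval of relevant $j$,
\[
F(j+1)-F(j)=\ln\frac{m-j}{j+1}+o(1)\ge1.
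\]
These members therefore lie in $O(w)$ type classes that depend only on $\kappa$. By nestedness, each of these classes contributes at most $2^\kappa$ structures to the union of the sets $A(p,\eps)$. Every other class contributes at most $2^\kappa n^{-\omega(1)}$. The cost is $O(w)=o(\Gamma)$.

\paragraph{Range 8: $c\ge\ell^2$ and $p\le1/2$.}
Asymmetric structures appear in the same order for all these $p$. So the union of the sets $A(p,\eps)$ of level $\kappa$ contains at most $2^\kappa$ of them. By Lemma \ref{lem:sym}(iii), Lemma \ref{lem:gap} and nestedness, it contains at most $2^\kappa n^{-\omega(1)}$ other structures from each type class. The cost is $O(1)$.

\medskip
The eight ranges cover $[0,1/2]$ and have total cost $O(\Gamma)$. This proves Theorem \ref{thm:main}.\qed

\section{Conclusion and Future Work}\label{sec:end}
We determined, up to a constant number of bits, how close one code can come to the optimum for all Erd\H{o}s--R\'enyi structures on $n$ vertices. The obstruction comes from random forests whose trees have $\Theta(\sqrt{\log n})$ vertices. We did not identify the constant term, and our codes are defined by exhaustive lists. It would be of interest to attain the same loss in polynomial time, and to find the price when $np$ is confined to a compact subinterval of $(0,1)$.

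\begin{thebibliography}{99}
\bibitem{ABT} R. Arratia, A. D. Barbour and S. Tavar\'e, \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}, EMS, 2003.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CS} Y. Choi and W. Szpankowski, Compression of graphical structures: fundamental limits, algorithms, and experiments, \emph{IEEE Trans. Inf. Theory} 58 (2012).
\bibitem{DA} P. Delgosha and V. Anantharam, Universal lossless compression of graphical data, arXiv:1909.09844.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, Asymmetric graphs, \emph{Acta Math. Acad. Sci. Hungar.} 14 (1963).
\bibitem{Iri} N. Iri, Type Size code for compressing Erd\"os-R\'enyi graphs, arXiv:2008.11876.
\bibitem{IK} N. Iri and O. Kosut, Fine asymptotics for universal one-to-one compression of parametric sources, arXiv:1612.06448.
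\bibitem{JLR} S. Janson, T. \L uczak and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.
\bibitem{KLPS} I. Kontoyiannis, Y. H. Lim, K. Papakonstantinopoulou and W. Szpankowski, Compression and symmetry of small-world graphs and structures, arXiv:2007.15981.
\bibitem{KV} I. Kontoyiannis and S. Verd\'u, Optimal lossless data compression: non-asymptotics and asymptotics, \emph{IEEE Trans. Inf. Theory} 60 (2014).
\bibitem{KS} O. Kosut and L. Sankar, Asymptotics and non-asymptotics for universal fixed-to-variable source coding, arXiv:1412.4444.
\bibitem{LM} N. Linial and J. Mosheiff, On the rigidity of sparse random graphs, \emph{J. Graph Theory} 85 (2017).
\bibitem{OW} C. Olsson and S. Wagner, The distribution of the number of automorphisms of random trees, arXiv:2211.12801.
\bibitem{Otter} R. Otter, The number of trees, \emph{Ann. of Math.} 49 (1948).
\bibitem{SW} L. Seelbach Benkner and S. Wagner, Distinct fringe subtrees in random trees, arXiv:2105.04231.
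\bibitem{VZ} O. Verbitsky and M. Zhukovskii, Canonical labeling of sparse random graphs, arXiv:2409.18109.
\end{thebibliography}

\begin{appendices}
\section{Proof of Lemma \ref{lem:gap} and a Concentration Bound}\label{app:flip}
Let $G^e$ be $G$ with the pair $e$ resampled. For a function $f$ of the graph, put
\[
V_f(G)=\sum_e\E\big[(f(G)-f(G^e))_+^2\,\big|\,G\big].
\]
The Efron--Stein inequality states that $\operatorname{Var}f\le\E V_f$.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Members of $A(p,\eps)$ have probability at least $e^{-t}$. This gives $M\le e^t$, and it reduces the last assertion to the lower bound on $M$. That bound is trivial if $e^{-t}\ge(1-\eps)/2$.

Otherwise, let $A'$ be $A(p,\eps)$ without its last element. Then $(1-\eps)/2\le P_p(A')\le1-\eps$. Apply Efron--Stein to the indicator of $A'$. It shows that, with probability $\gtrsim1/m$, the graph lies in $A'$ and one flip of a pair takes it out of $A'$. By \eqref{eq:orb}, a flip changes $i$ by at most $|\theta|+2\ell\le4\ell$. So these structures have $i\ge t-4\ell$, and there are $\gtrsim e^{t-4\ell}/m$ of them.
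\end{proof}

We will also need the following variant of a standard truncation argument \cite[Chapter 3]{BLM}.

\begin{Lemma}\label{lem:conc}
Let $v\ge1$ and $|f|\le n^3$. Suppose that a flip changes $f$ by at most $\sqrt v$, and that $V_f\le v$ w.o.p. Then $f=\E f+O(\ell^2\sqrt v)$ w.o.p.
\end{Lemma}
\begin{proof}
Let $d=4\sqrt v$. Efron--Stein for $f$ truncated to $[y,y+d]$ gives
\[
d^2\,P(f\le y)\,P(f\ge y+d)\le v\,P(y<f<y+2d)+n^{-\omega(1)}.
\]
If $y$ is at least a median, then $P(f\ge y+d)\le P(f>y)/8+n^{-\omega(1)}$. If $y+d$ is at most a median, then $P(f\le y)\le P(f<y+2d)/8+n^{-\omega(1)}$. Iterating $\ell^2$ times shows that $f$ is within $O(\ell^2d)$ of a median w.o.p. Since $|f|\le n^3$, the mean is also within this distance.
\end{proof}

\section{Proofs of Lemmas \ref{lem:small} and \ref{lem:mid}}\label{app:poi}
\paragraph{Comparison with $\Pi$.}
Let $1/n\le c\le1-\ell^{-1/2}$, and let $S$ have no complex component. Identify $S$ with $(N_T)_{T\in\mathcal T}$. Let $N_1$ be its number of isolated vertices, and put $\lambda_1=ne^{-c}$. Since $|\Aut S|=N_1!\prod_TN_T!\,|\Aut T|^{N_T}$, we have
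\[
P_p(S)=r(S)\,\Pi(S),\qquad r(S)=n!\,q^m\lambda_1^{-n}e^{\Lambda}\cdot\frac{e^{-\lambda_1}\lambda_1^{N_1}}{N_1!},\qquad\Lambda=\lambda_1+\sum_{T\in\mathcal T}\lambda_T.
\]
The exponential generating functions of labeled trees and unicyclic graphs give
\[
\Lambda=n(1-c/2)-\tfrac12\ln(1-c)-c/2-c^2/4.
\]
By Stirling's formula, $n!\,q^m\lambda_1^{-n}e^\Lambda=\sqrt{2\pi n/(1-c)}\;e^{O(1/n)}$. A Poisson$(\lambda_1)$ probability is at most $(2\pi\lfloor\lambda_1\rfloor)^{-1/2}$. Hence
\begin{equation}\label{eq:r}
r(S)\le e^{c/2}(1-c)^{-1/2}\big(1+O(1/n)\big).
\end{equation}

If $c\le1/2$, then \eqref{eq:r} and (F2) show that $P_p$ and $\Pi$ are within $O(c)$ in total variation. Moreover,
\[
P_p(r\le1/2)\le\sum_{r\le1/2}(1-r)\Pi=O(c).
\]
Let $Y=-\ln\Pi((N_T))$ under $\Pi$. It is a sum of independent terms, with mean $H$ and variance $\sigma^2$. We conclude that there is a coupling in which
\begin{equation}\label{eq:couple}
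\text{the component counts agree and }|i-Y|=O(1),\text{ except with probability }O(c).
\end{equation}

\paragraph{One Poisson variable.}
Let $N\sim$ Poisson$(\lambda)$, and let $\iota=\lambda-N\ln\lambda+\ln N!$. Let $h(\lambda)$, $v(\lambda)$ and $m_3(\lambda)$ be the mean, variance and third absolute central moment of $\iota$. With $d=\ln((N+1)/\lambda)$, differentiation in $\lambda$ gives
\[
\lambda h'=\E[N\ln N]-\lambda\ln\lambda>0,\qquad v'=\E d^2+2\,\E\big[(\iota-h)(d+1-N/\lambda)\big].
\]

For $\lambda\le1$, direct expansion gives $h\asymp\lambda h'\asymp\lambda\ln(e/\lambda)$. It also gives $v,\ \lambda|v'|\lesssim\lambda\ln^2(e/\lambda)$ and $m_3\lesssim\lambda\ln^3(e/\lambda)$.

For $\lambda\ge1$, Stirling's formula gives $\iota=\frac12\ln\lambda+O(1+(N-\lambda)^2/\lambda)$. Both $v$ and $\lambda h'$ tend to $1/2$ as $\lambda\to\infty$. Also $\E d^2\lesssim1/\lambda$ and $\E(d+1-N/\lambda)^2\lesssim1/\lambda^2$. Altogether,
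\begin{gather}
v,\ m_3,\ \lambda h',\ \lambda|v'|\lesssim\min(1,\sqrt\lambda),\qquad v,\ \lambda h'\gtrsim1\quad(\lambda\ge1/4),\label{eq:p1}\\
h\lesssim\ell\,\lambda h'\quad(\lambda\le n),\qquad v\lesssim h\cdot\big(1+\ln^+(1/\lambda)\big).\label{eq:p2}
\end{gather}

We will use $d\lambda_T/d\theta=(e(T)-c|T|)\lambda_T$. By (F1), for $c\le1$ at least half of the trees on $k$ vertices satisfy
\begin{equation}\label{eq:good}
\ln\lambda_T\ge\ell-L(k-1)-(C_1+1)k.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:small}]
(i) A tree on $k$ vertices has $\lambda_T\le e^{L(K-k)}$. There are at most $k^24^k$ unicyclic types on $k$ vertices, and each has $\lambda_T\le c^k$. Split the sum over trees at $k=K+1$, and use (F1) and $L\to\infty$. This gives
\[
\sum_{T\in\mathcal T}\min(1,\sqrt{\lambda_T})\lesssim D,\qquad\sum_{T\in\mathcal T}|T|\min(1,\sqrt{\lambda_T})\lesssim KD.
\]
For the lower bounds, take $k=\lfloor K\rfloor-B$. The right side of \eqref{eq:good} is at least $LB-(C_1+1)K$. This is positive for a suitable constant $B$, because $K\lesssim L$. If $k\ge2$, we obtain $\gtrsim D$ trees of size $\asymp K$ with $\lambda_T\ge1$. Otherwise $K\asymp D\asymp1$, and the single edge has $\lambda_T=nce^{-2c}/2\ge1/4$.

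Since $e(T)-c|T|\asymp|T|$ on $\mathcal T$, \eqref{eq:p1} now yields (i). It also yields $\sum_Tm_3(\lambda_T)\lesssim\sigma^2$.

(ii) By the Berry--Esseen theorem and \eqref{eq:couple},
\begin{equation}\label{eq:be}
P_p(i\le y)=\Phi\big((y-H)/\sigma\big)+O(1/\sigma+c)\qquad\text{for all }y.
\end{equation}
This gives (ii) when $\sigma$ exceeds a large constant. For bounded $\sigma$, use Chebyshev's inequality and \eqref{eq:couple}.

(iii) Here $c\sigma\lesssim e^{-L+x/(2L)}\le1$. By \eqref{eq:be}, $i$ falls in any unit interval with probability $O(1/\sigma)$. Summing over the unit intervals below $y$ gives $|\{i\le y\}|\lesssim e^y/\sigma$. In particular $M\lesssim e^t/\sigma$.

Conversely, for every $B$,
\[
1-\eps\le P_p(i\le t-B)+Me^{B-t}.
\]
For a large constant $B$ we have $1-\eps-P_p(i\le t-B)\gtrsim1/\sigma$. This follows from \eqref{eq:be} if $\sigma$ is large, and from Chebyshev's inequality otherwise. Hence $M\gtrsim e^t/\sigma$.

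(iv) Let $N_2$ be the count of the single edge. Under $\Pi$ it has mean $\lambda_2\asymp s^2$. The total $j=\sum_Te(T)N_T$ has mean $nc/2+O(1)=mp+O(1)$, and $j-N_2$ has variance $O(nc^2)$. By Chebyshev's inequality and \eqref{eq:couple}, outside an event of probability $O(c)=O(1/\sigma)$,
\[
i-Z^2\ge Y-2(N_2-\lambda_2)^2/s^2-O(1).
\]
The right side differs from $Y$ in only one independent summand. Its mean, its variance and the sum of its third absolute central moments therefore differ from those of $Y$ by $O(1)$. Since $\sigma\to\infty$, the Berry--Esseen theorem gives (iv).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
The bound \eqref{eq:good} improves as $L$ decreases. So the trees found above for $L=\sqrt x/4$ still have $\lambda_T\ge1$, and $H\ge\ell^{-O(1)}e^{4\sqrt x}$. For $c\ge1/2$, taking $k$ to be a small multiple of $\ell$ gives $H\ge n^{\Omega(1)}$.

We have $e(T)-c|T|\ge(1-c)|T|-1$. This is always at least $-1$, and it is at least $1$ unless $|T|<2/(1-c)$. The number of exceptional types is $O(1)$ for $c\le1/2$, and $e^{O(\sqrt\ell)}$ otherwise. In both cases it is $o(H/\ell)$. So \eqref{eq:p1} and \eqref{eq:p2} give $H'\gtrsim H/\ell$.

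For $|T|=k$ we have $\ln(1/\lambda_T)\le k(L+1+\ln k)$. Also
\[
\sum_{|T|=k}\lambda_T\lesssim(n/c)(ce^{1-c})^k\le n^2e^{-k/(2\ell)}.
\]
So the types with $k>\ell^3$ contribute $o(1)$ to $\sigma^2$, and \eqref{eq:p2} gives $\sigma^2\lesssim\ell^4H$.

By \eqref{eq:r}, $r\lesssim\ell^{1/4}$. Clearly $P_p(r\le1/n)\le1/n$, and $\Pi(|Y-H|>\ell\sigma)\le\ell^{-2}$. With (F2), it follows that $i=H+O(\ell\sigma+\ell)$ with $P_p$-probability $1-o(1)$. This gives the estimate for $t$.
\end{proof}

\section{Proof of Lemma \ref{lem:dbl}}\label{app:dbl}
Choose $\lceil\ell^2\rceil$ disjoint pairs of asymmetric unlabeled trees, all on $k=\lceil\ell^{0.1}\rceil$ vertices. There are enough of them, for example among the subdivided stars with 30 legs of distinct lengths. Each of these trees has $\E N_T=(1+o(1))nc^{k-1}e^{-kc}=n^{1-o(1)}$. A flip changes $N_T$ by at most $2$, so Lemma \ref{lem:conc} applies with $v=n\ell$. Thus w.o.p.\ all these counts exceed $\sqrt n$.

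Condition on the other components, and on the total count $N$ of each pair. The splits within the pairs are then independent Binomial$(N,1/2)$ variables. So w.o.p.\ some pair deviates from $N/2$ by an amount $y\ge2\sqrt N$.

On this event, modify $S$ by halving the deviation of the first such pair, rounding to an admissible value $y'$. Comparing consecutive binomial coefficients gives
\[
\ln\binom N{N/2+y'}-\ln\binom N{N/2+y}\ge\frac{y^2-y'^2}{N}\ge2.
\]
So the modification lowers $i$ by at least $2$. Each structure has $O(\ell^2)$ preimages. Therefore
\[
|\{i\le t+1\}|\lesssim\ell^2\,|\{i\le t-1\}|+e^{t+1}n^{-\omega(1)}\lesssim\ell^2M,
\]
where the last step uses Lemma \ref{lem:gap}.\qed

\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}
(i) Put $s_0=n\exp(-\min\{c,\ell^{2/3}\}^{0.9})$. A uniformly random automorphism moves each vertex with $\orb(u)>1$ with probability at least $1/2$. So it suffices to exclude automorphisms that move $s\ge s_0$ vertices.

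A given set of $s$ vertices meets at least $cs/3$ edges on average. By the Chernoff bound, it meets fewer than $10s$ edges with probability at most $e^{-cs/24}$. For $s\ge s_0$ there are at most $e^{s(1+c^{0.9})}$ such sets. If $C_0$ is large, then w.o.p.\ every such set meets at least $10s$ edges. An automorphism that moves $s$ vertices fixes at most $s/2$ of the edges meeting them, so it moves at least $9s$ edges.

Now fix a permutation $\xi$, and let $X$ be the number of edges that it moves. Take products over the cycles of length $k\ge2$ that $\xi$ induces on pairs. Since $q^2+p\le1$,
\[
\E\big[p^{-X/2};\ \xi\in\Aut G\big]=\prod\big(q^k+p^{k/2}\big)\le1.
\]
So $\xi$ is an automorphism with $X\ge9s$ with probability at most $p^{9s/2}$. At most $n^s$ permutations move $s$ vertices, and $\sum_{s\ge s_0}n^sp^{9s/2}=n^{-\omega(1)}$.

(ii) Let $f=\ln|\Aut G|$. A flip can decrease $f$ only if the pair has an endpoint with $\orb(u)>1$. By (i), w.o.p.\ there are at most $\nu$ such vertices, and all degrees are at most $\ell^3$. An absent pair is flipped by resampling with probability $p$, and a flip changes $f$ by at most $2\ell$. Hence $V_f\lesssim\nu\ell^5$ w.o.p., and Lemma \ref{lem:conc} gives the concentration. In the same way,
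\[
\Big|\frac{da}{d\theta}\Big|\le pq\sum_e\E|f(G+e)-f(G-e)|=\sum_e\E\big(f(G)-f(G^e)\big)_+\lesssim\nu\ell^4.
\]

(iii) A permutation that moves $s$ vertices moves at least $s(n-2)/2$ pairs. It is an automorphism with probability
\[
\prod(p^k+q^k)\le(p^2+q^2)^{s(n-2)/4}\le e^{-ps(n-2)/4}.
\]
Multiply by $n^s$ and sum over $s\ge2$.\qed

\section{Proof of Lemma \ref{lem:grow}}\label{app:grow}
Since $\E\,\partial_\theta i=0$, we have $d\mathcal H/d\theta=mpq\,\E[i(G+e)-i(G-e)]$ for any fixed pair $e=\{u,v\}$. We show that the last expectation is $\gtrsim1$.

Apply \eqref{eq:orb} and the bound $\orb(u,v)\le\orb(u)\orb(v)$. The graph $G+e$ is distributed as $G$ conditioned to contain $e$, and $G-e$ is within $p$ of $G$ in total variation. Hence the expectation is at least $\E X-o(1)$, where
\[
X=\frac2n\sum_u\ln\frac n{\orb(u)}-\frac1{nc}\sum_{(u,v)}\ln\frac{nc}{\orb(u,v)},
\]
and the second sum runs over oriented edges. Let $k_1=e^{\ell^{0.7}}$. Write $X=X_1+X_2$, where $X_1$ collects the tree components with at most $k_1$ vertices.

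Let $\rho$ be the survival probability of the Poisson$(c)$ branching process, and put $c_*=c(1-\rho)<1$. Let $\pi(\tau)$ be the probability that its family tree is the finite unordered rooted tree $\tau$. The total probability of the trees of size $k$ is
\[
\pi_k\asymp c^{-1}k^{-3/2}(ce^{1-c})^k.
\]
Since $|c-1|\ge e^{-\ell^{0.6}}$, sizes above $k_1/2$ contribute $n^{-\omega(1)}$ to all the sums over $\tau$ below.

\paragraph{Small trees.}
For a tree $T$ with $|T|=n^{o(1)}$, direct counting gives
\[
\mu_T:=\E N_T=\lambda_T\big(1+O(n^{-0.9})\big),\qquad\E[N_T(N_T-1)]=\lambda_T^2\big(1+O(n^{-0.9})\big).
\]
Define $\delta_T$ by $\E[N_T\ln N_T]=\mu_T(\ln\mu_T+\delta_T)$. Jensen's inequality gives
\begin{equation}\label{eq:delta}
\ln^+(1/\mu_T)\le\delta_T\le\ln(1+1/\mu_T)+O(n^{-0.9}).
\end{equation}

Vertex orbits of $T$ correspond to its rootings $\tau$, and the orbit of $\tau$ has size $n\pi(\tau)/\lambda_T$. Orbits of oriented edges correspond to the pairs $(\tau,\tau')$ obtained by cutting the edge, and have size $nc\,\pi(\tau)\pi(\tau')/\lambda_T$. In $G$ these sizes are multiplied by $N_T$.

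Write $T$ for the tree underlying $\tau$, or formed by joining $\tau$ and $\tau'$. Let $k=|T|$, and restrict the sums to $k\le k_1$. Then
\begin{align*}
\E X_1&=2\sum_\tau\pi(\tau)\Big[\ln\frac1{\pi(\tau)}-\delta_T\Big]-\sum_{\tau,\tau'}\pi(\tau)\pi(\tau')\Big[\ln\frac1{\pi(\tau)\pi(\tau')}-\delta_T\Big]+o(1)\\
&=2\sum_\tau\pi(\tau)\Big[\rho\ln\frac1{\pi(\tau)}+\delta_T\Big(\frac{k-1}{ck}-1\Big)\Big]+o(1).
\end{align*}
The second line uses $\sum_\tau\pi(\tau)=1-\rho$, and the fact that $T$ has $k$ vertices and $2(k-1)$ oriented edges. Orbits have size at most $n$, so $\delta_T\le\ln(1/\pi(\tau))+O(n^{-0.9})$. Therefore
\[
\E X_1\ge\frac{2(1-c_*)}c\sum_\tau\pi(\tau)\delta_T-\frac2{cn}\sum_T\lambda_T\delta_T-o(1).
\]

The subtracted sum is negligible. By \eqref{eq:delta}, it suffices to show that $\sum_T\lambda_T\ln(1+1/\lambda_T)=o(n)$. Each term is at most $1$, and there are at most $4^k$ trees of size $k$. So the sizes $k\le\ell/2$ contribute $O(n^{0.7})$. The trees of a size $k>\ell/2$ have total mean $n\pi_k/k\lesssim nk^{-5/2}$. By concavity they contribute $O(nk^{-3/2})$, and these bounds sum to $O(n/\sqrt\ell)$.

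Thus $\E X_1\ge-o(1)$ always. Now suppose that $\eta:=|c-1|\le\ell^{-1/2}$, so that $1-c_*\asymp\eta$. For $4\eta^{-2}\le k\le8\eta^{-2}$ we have $\pi_k\asymp k^{-3/2}$. We also have $\ln(1/\lambda_T)\ge k-\ell-1$, and hence $\delta_T\ge k/2$. These sizes contribute $\gtrsim1/\eta$ to $\sum_\tau\pi(\tau)\delta_T$. Consequently
\begin{equation}\label{eq:X1}
\E X_1\gtrsim1\qquad\text{if }|c-1|\le\ell^{-1/2}.
\end{equation}

\paragraph{Remaining components.}
By the counts above, the remaining components contain on average $n(\rho+O(n^{-0.9}))$ vertices and $nc(2\rho-\rho^2+O(n^{-0.9}))$ oriented edges. For $c<1$ this gives $\E X_2=o(1)$.

Let $c>1$. In a component that contains a cycle, the vertices can be matched to distinct incident edges. In a tree this is possible for all vertices but one, and there are at most $n/k_1$ remaining trees. Since $\orb(v,u)=\orb(u,v)\ge\orb(u)$, we obtain
\begin{equation}\label{eq:X2}
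\E X_2\ge\rho^2\ell-2\rho\ln c-\frac2n\Big(1-\frac1c\Big)\,\E\sum_{u\text{ remaining}}\ln\orb(u)-o(1).
\end{equation}

We claim that the last expectation is $o(\rho n\ell)$. By passing to subsequences, we may assume that $c\to\infty$ or $c=O(1)$. In the first case, the claim follows from Lemma \ref{lem:sym}(i).

In the second case, all degrees are at most $\ell^2$ w.o.p. On that event, suppose that a tree with more than $\ell^2k_1+1$ vertices hangs from the 2-core. Then one of its edges cuts off a tree of size in $(k_1,\ell^2k_1+1]$. The expected number of such edges is $\lesssim nc\sum_{k>k_1}\pi_k=n^{-\omega(1)}$. So w.o.p.\ there is no such hanging tree.

By (F2) and (F3), with probability $1-o(1)$ the complex component has $(1+o(1))\rho n$ vertices, and its core has at most $\ell$ automorphisms. Each of its vertices then has $\orb(u)\le\ell(\ell^2k_1+1)=n^{o(1)}$. The expected number of all remaining vertices is $(1+o(1))\rho n$. So the expected number with larger orbits is $o(\rho n)$, which proves the claim.

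Finally, $1-1/c\le\rho$ because $c_*<1$. Also $\rho\asymp\min(1,c-1)$, so $\ln c=o(\rho\ell)$. Thus \eqref{eq:X2} gives
\[
\E X_2\ge(1-o(1))\rho^2\ell-o(1).
\]
This is always at least $-o(1)$, and it is $\gtrsim1$ for $c\ge1+\ell^{-1/2}$. Together with \eqref{eq:X1}, we get $\E X\gtrsim1$ throughout the stated range. Since $mpq\gtrsim n$, the lemma follows.\qed
\end{appendices}
\end{document}
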